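\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\spnewtheorem{protocol}{Protocol}{\bfseries}{\rmfamily}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\rQ}{\mathsf{Q}}
\newcommand{\rY}{\mathsf{Y}}
\newcommand{\rR}{\mathsf{R}}

\title{Unconditionally Secure Delegated Linear Algebra with Quantum Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Braverman and Newman showed that, under an LPN assumption, a weak client can have one untrusted server multiply its private matrices at little extra cost. We show that when both parties are quantum, no assumption is needed and the client's cost can be made optimal. Over any finite field and for any constant $\delta>0$, a client performing $O(n^2)$ operations can delegate the product of two private $n\times n$ matrices. The server's work is $1+\delta$ times the plaintext work, counted in block products. Privacy and soundness hold against an unbounded malicious server, with error $2^{-\Omega(n)}$.

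We also treat streams of private queries to a public object, from which the client has once extracted a short secret hint. For a matrix, each query costs the server exactly one matrix-vector product. For a polynomial map of degree $d$ over a large enough field, it costs $O(d\lambda)$ evaluations, for up to $2^\lambda$ queries with error $2^{-\lambda}$. This gives unconditionally secure single-server private information retrieval with polylogarithmic hint and communication, which is impossible classically. Given quantum random access to a public table, the server's work is polylogarithmic as well.

\keywords{Delegation, Matrix Multiplication, Trapdoored Matrix, Information-Theoretic Security, Quantum Communication, Private Information Retrieval}
\end{abstract}

\section{Introduction}

A client that rents computation would like to keep its data secret, to detect wrong answers, and to pay little for either guarantee. Fully homomorphic encryption provides secrecy for every computation, at a large cost to the server. Several non-colluding servers provide it cheaply and unconditionally for low-degree computations, but non-collusion is hard to enforce.

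For linear algebra, Braverman and Newman \cite{BN} found a cheap single-server solution. The client adds a mask to each operand, the server multiplies, and the client cancels the terms that involve the masks. This last step is fast because the masks are \emph{trapdoored}: they look random, yet the client can multiply by them quickly. Such masks are far from uniform, so security rests on a hardness assumption, and the client's speed depends on how strong that assumption is. Braverman and Newman describe an ideal protocol as one in which neither party pays more than it would for unencrypted delegation. They also ask whether their approach extends to harder problems.

We ask how close one can come to that ideal with no assumption at all. Quantum communication is known to give unconditional privacy in delegation \cite{Childs,BFK}. In those protocols, however, the client does at least one step for each delegated gate, so it saves no time. We show that it can save nearly all of it.

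\subsection{Our Contributions}

Our client keeps its mask in uniform superposition. The server computes on the masked operand and hands everything back. If it has retained information about the operand, it has disturbed the superposition. The client tests for this, and when the test passes it uses \emph{the same mask again}. A few evaluations with a common mask determine the desired product.

The test shifts the mask by a matrix $\Delta$ and updates the server's answers to match. This is fast if $\Delta$ is trapdoored. But $\Delta$ is never shown to the server, so it need not be pseudorandom. It only has to escape each fixed linear functional, and such matrices with linear-size circuits exist unconditionally. We obtain three results.
\begin{itemize}
\item Two private matrices can be multiplied with $O(n^2)$ client operations and server overhead $1+\delta$ (Theorem~\ref{thm:mm}). The client's cost is optimal up to a constant factor, since it must read its input.
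\item A public matrix can be applied to a stream of private vectors with one server product per vector. The client's time and storage per vector are nearly linear (Theorem~\ref{thm:mv}). No classical protocol with unconditional security achieves this (Proposition~\ref{prop:classical}).
\item Any public low-degree polynomial map can be applied to a stream of private inputs by a server that only evaluates it (Theorem~\ref{thm:poly}). Here bounded independence takes the place of pseudorandomness. Private information retrieval (PIR) is a special case (Corollary~\ref{cor:pir}).
\end{itemize}
All three need noiseless quantum computation by both parties. In the last two, the client does private preprocessing once, and the matrix or polynomial is not hidden from the server.

\subsection{Related Work}

Trapdoored matrices were constructed from LPN in \cite{BN,VZ}. Later constructions have quasilinear size under a strong ring-LPN assumption \cite{HL}, or linear size under new conjectures \cite{EMVP}. Maverick \cite{Maverick} adds efficient verification to private matrix-vector delegation. The privacy of all these schemes is computational. Low-rank masks for a single server are studied in \cite{CDS}, and bounded independence of fast matrices in \cite{BJN}. We know of no earlier single-server protocol that hides both operands statistically with an $O(n^2)$ client.

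Our algebra is that of Beaver's triples \cite{Beaver} and of multi-server instance hiding along random curves \cite{BF}. Our value check is a variant of Freivalds' algorithm \cite{Freivalds}, made linear-time with fast codes in the spirit of \cite{IKOS}.

Our quantum ingredients also have precedents. Reusing a one-time pad after checking for disturbance goes back to \cite{BBB}. Testing a state in two conjugate bases underlies quantum authentication \cite{BCGST} and certified deletion \cite{BI,BR}. Quantum private queries \cite{GLM} detect a server that inspects a query, but only after it may have learned that query. Rosenthal and Yuen \cite{RY} have a prover compute and uncompute in superposition, with hidden test rounds, in order to synthesize states with inverse-polynomial error. The calls in our Section~\ref{sec:poly} have that shape. The limitations on blind delegation in \cite{ACGK} concern at most one round of quantum communication, and we use more.

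Quantum PIR needs linear communication when the server may hold a superposition of databases \cite{Nayak,BB}. For a fixed classical database, sublinear protocols are known against honest-looking servers \cite{LeGall,ABCGLS}. Our database is fixed and classical, and the client's hint lets us handle malicious servers. With classical communication, a hint cannot do the same \cite{ISW}. Polylogarithmic server work is known classically with several servers \cite{BIM}, or with one server under Ring-LWE \cite{LMW}.

\section{Delegation over a Quantum Channel}

Let $\F$ be a finite field of size $q$. A \emph{register} holds one element of $\F$, and we use the same word for a tuple of registers. Logarithms are base 2. We count each of the following as one operation:
\begin{itemize}
\item a classical field operation, or sampling a field element or an index;
\item preparing $\ket0$ or $\ket+=q^{-1/2}\sum_a\ket a$, or measuring a register in the standard or Fourier basis;
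\item a multiply-add $y\leftarrow y\pm xx'$, where $x$ and $x'$ are classical values or registers other than $y$;
\item sending or receiving a register.
\end{itemize}
The value of an arithmetic circuit of size $s$ can be added to a register with $O(s)$ operations, by computing it, adding it, and uncomputing it.

The client wants $f(x_1),\dots,f(x_J)$ for a public function $f$ and private classical inputs $x_j$, fixed in advance but processed one at a time. It may abort during some query $\tau$, having output the earlier answers. It announces the abort but not the reason. We write $\tau=\infty$ if it finishes. The server is an arbitrary quantum strategy. After purification, it applies isometries to a pure state that includes any side information.

\begin{definition}\label{def:sec}
A protocol has \emph{error} $\varepsilon$ if the following hold.
\begin{enumerate}
\item With the honest server, the client outputs all of $f(x_1),\dots,f(x_J)$ except with probability $\varepsilon$.
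\item For every server there is a joint state $\sigma$ of $\tau$ and the server's registers, independent of the inputs, with this property. For all inputs, the real joint state of $\tau$, the server and the outputs is within trace distance $\varepsilon$ of $\sigma$ with $(f(x_j))_{j<\tau}$ appended.
\end{enumerate}
\end{definition}
Thus the server learns nothing, cannot cause a wrong output, and cannot make an abort depend on the inputs. If the client has a hint, the states are averaged over its randomness.

\section{Three Problems}

\subsubsection{Matrix-Matrix.}
A \emph{scheme} with $p$ products multiplies two $b\times b$ block matrices as follows. It forms $p$ linear combinations $U_t$ of the blocks of $A$ and $p$ linear combinations $W_t$ of the blocks of $B$. Each block of $AB$ is then a linear combination of the $U_tW_t$. The schoolbook scheme has $p=b^3$, and Strassen's has $b=2$ and $p=7$.

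\begin{theorem}\label{thm:mm}
Fix a finite field and a scheme with $p\le b^3$ products. Let $n=bk$ and $L=p+2b^2+1$. Protocol~\ref{prot:mm} delegates the product of two private $n\times n$ matrices, without preprocessing, and guarantees:
\begin{itemize}
\item Error $4L^2\,2^{-\Omega(k)}$.
\item $O(L^2k^2)=O(b^4n^2)$ client operations.
\item Server computation consisting of $L$ coherent products of $k\times k$ matrices.
\item $L$ rounds, with $O(k^2)$ registers sent in each.
\end{itemize}
The implied constants are absolute. The client's program contains an error-correcting code that depends only on $k$ and the field.
\end{theorem}

\begin{corollary}\label{cor:ideal}
Consider a plaintext algorithm that applies a fixed scheme recursively and has exponent $w>2$. For every $\delta>0$ there is a constant $b$ such that, for $n=bk$, Protocol~\ref{prot:mm} has client cost $O(n^2)$ and error $2^{-\Omega(n)}$, and its server performs at most $1+\delta$ times as many $k\times k$ products as the plaintext algorithm. For the schoolbook algorithm, the server performs at most $(1+\delta)n^3$ multiply-adds.
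\end{corollary}

\begin{corollary}\label{cor:slp}
A public straight-line program of $G$ sums and products of private $n\times n$ matrices can be delegated with $O(Gn^2)$ client operations, at most $4G$ coherent matrix products by the server, and error $G\,2^{-\Omega(n)}$. For example, $A^e$ costs the client $O(n^2\log e)$.
\end{corollary}

\subsubsection{Matrix-Vectors.}
Here the matrix is known to the server and the vectors are private.

\begin{theorem}\label{thm:mv}
Let $M\in\F^{m\times n}$ and $s=\lceil(2\lambda+4\log(J+1)+4)/\log q\rceil$. Protocol~\ref{prot:mv} delegates $v\mapsto Mv$ for $J$ private vectors and guarantees:
\begin{itemize}
\item Error $2^{-\lambda}$.
\item Client preprocessing of $O(smn)$ operations, after which it does not use $M$.
\item Client storage, and client cost per vector, of $O(s(m+n))$.
\item One round and one coherent product by $M$ per vector, plus one initially.
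\end{itemize}
\end{theorem}

\subsubsection{Polynomial-Vectors.}
The third problem replaces the matrix by any polynomial map.

\begin{theorem}\label{thm:poly}
For every $\lambda,J,d\ge1$ there is an $s=O(\lambda+\log(Jd))$ for which the following holds. Let $q>84ds$, and let $f:\F^n\to\F^m$ have degree at most $d$. Protocol~\ref{prot:poly} delegates $f$ for $J$ private inputs and guarantees:
\begin{itemize}
\item Error $2^{-\lambda}$.
\item Client preprocessing of $O(ds)$ evaluations of $f$ and one interpolation.
\item A client state between queries of $O(s(n+dm))$ classical field elements.
\item $O(d^2s^2(m+n))$ client operations per query.
\item $O(ds)$ rounds and $O(ds)$ coherent evaluations of $f$ per query. The server computes nothing else.
\end{itemize}
\end{theorem}
A polynomial over a smaller field can be evaluated over an extension.

\begin{corollary}\label{cor:pir}
Fix $\epsilon>0$. A client that reads a classical $N$-bit database once can then retrieve $2^{\log^2N}$ bits of it privately from one server, with error $2^{-\log^2N}$. The client's storage, and its time and communication per query, are $\mathrm{polylog}\,N$. Per query, the server makes $\mathrm{polylog}\,N$ coherent lookups in a table of $N^{1+\epsilon}$ bits that depends only on the database.
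\end{corollary}

Theorem~\ref{thm:mv} and Corollary~\ref{cor:pir} cannot be matched classically. The following tradeoff is essentially that of \cite{ISW}. Appendix~\ref{app:classical} proves the form we need.

\begin{proposition}\label{prop:classical}
Consider a classical protocol for retrieving records from a database of $N$ records of $\ell$ bits, in which the server starts with only the database. Suppose the client starts with an $S$-bit hint and each query uses $C$ bits of communication, where $\ell\le C\le N\ell/4$. If the protocol supports $N$ queries with error at most $1/8$, then $(S+3)\,C\ge N\ell^2/16$.
\end{proposition}
For PIR, storage or communication is therefore $\Omega(\sqrt N)$. For an $n\times n$ matrix, take the records to be its columns. Storage or communication is then $\Omega(n^{3/2})$ field elements.

\section{A Primitive for Reusing Masks}

Let $\Gamma=\F^N$, and let $g:\Gamma\to\F^{N'}$ be the function that the server evaluates. The client holds a mask $\mu\in\Gamma$ and a \emph{payload}, which in an honest run is a function $h(\mu)$. Its state is
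\[\ket h=|\Gamma|^{-1/2}\sum_{\mu\in\Gamma}\ket{\mu,h(\mu)}.\]

\begin{definition}
An \emph{$\eta$-test} is a random pair of linear maps $\Lambda:\F^{N'}\to\F^{s}$ and $\Delta:\F^{s'}\to\Gamma$ such that, for all nonzero $e\in\F^{N'}$ and $\xi\in\Gamma$,
\[\Pr[\Lambda e=0]\le\eta\qquad\text{and}\qquad\Pr[\xi^\top\Delta=0]\le\eta.\]
\end{definition}

\begin{protocol}[A call with offset $c\in\Gamma$]\label{prot:call}
Let $h'(\mu)=(h(\mu),g(\mu+c))$. For $z\in\F^{s'}$, let $S_z$ be a permutation of basis states that takes $\ket{\mu,h'(\mu)}$ to $\ket{\mu+\Delta z,\,h'(\mu+\Delta z)}$ for every $\mu$.
\begin{enumerate}
\item Write $\mu+c$ into a fresh register $\rQ$ and send it. The server writes $g(\rQ)$ into a fresh register $\rY$ and returns both.
\item Subtract $\mu+c$ from $\rQ$ and measure $\rQ$.
\item \emph{Value check.} Compute $\Lambda(\rY-g(\mu+c))$ into a fresh register and measure it. Append $\rY$ to the payload.
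\item \emph{Phase check.} Prepare $z$ in the state $\ket+^{\otimes s'}$, apply $S_z$ controlled on $z$, and measure $z$ in the Fourier basis.
\item Abort unless all three outcomes are zero.
\end{enumerate}
\end{protocol}

The client needs to compute only $\Lambda\circ g$ and $S_z$, and never $g$. This is where a trapdoor will be used.

\begin{lemma}\label{lem:reuse}
Let a client start with $\mu$ in uniform superposition and an empty payload. It makes $L$ calls with one secret $\eta$-test, using offsets determined by its inputs. Between calls it may add zero registers to the payload and apply invertible classical maps to it. It may also release as output a payload register whose honest content is the desired answer for every $\mu$, and which it never touches again. Then the honest server never causes an abort, and the error is at most $4L^2\sqrt\eta$.
\end{lemma}

\begin{proof}
With the honest server, the state after step 3 is $\ket{h'}$. Every $S_z$ fixes this state, so all checks pass.

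\emph{An ideal client.} Let the ideal client, after the subtraction in step 2, measure the projector $\Pi$ onto $\ket0_\rQ\ket{h'}$ in place of the three checks. Let $W$ be the server's isometry in a given call. Define operators on the server's space by
\[V(r)=\bra r_\rQ\bra{g(r)}_\rY\,W\,\ket r_\rQ,\qquad \bar V=\E_{r\in\Gamma}V(r).\]
Suppose the joint state before the call is $\ket h\otimes\psi$. The branch that passes is
\[\ket{h'}\otimes\E_\mu V(\mu+c)\psi=\ket{h'}\otimes\bar V\psi .\]
The client holds a copy of the query, so the server receives a maximally mixed $\rQ$ independent of $\psi$. Hence the server's reduced state after replying depends on neither $c$ nor $h$. Its state on the aborting branch is this state minus $\bar V\psi\psi^\dagger\bar V^\dagger$. By induction, the abort time and the server's state do not depend on the inputs, and every output is correct. The ideal client thus has error zero.

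\emph{One real check.} Let $P$ be the operator applied when the three real checks pass. It is a contraction that depends on $(\Lambda,\Delta)$. For a vector $u$ depending on the test, write $\rms u=(\E\|u\|^2)^{1/2}$. Let $u$ be a vector that does not depend on the test, and in which the mask and old payload lie in the span of the $\ket{\mu,h(\mu)}$. We claim that
\begin{equation}\label{eq:check}
\rms{Pu-\Pi u}\le2\sqrt\eta\,\|u\|.
\end{equation}
Project onto $\rQ=0$. Split the result as $u_{\rm good}+u_{\rm bad}$, according to whether $\rY=g(\mu+c)$. The value check preserves $u_{\rm good}$. Each basis state in $u_{\rm bad}$ survives it with probability at most $\eta$, so what remains of $u_{\rm bad}$ has rms norm at most $\sqrt\eta\,\|u\|$.

Fix a nontrivial additive character $\chi$ of $\F$. Expand
\[u_{\rm good}=\sum_{\xi\in\Gamma}\ket{h',\xi}\otimes\psi_\xi,\qquad
\ket{h',\xi}=|\Gamma|^{-1/2}\sum_\mu\chi(\xi^\top\mu)\ket{\mu,h'(\mu)}.\]
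These terms are orthogonal, and the term $\xi=0$ is $\Pi u$. Passing the phase check applies $\E_zS_z$. This multiplies $\ket{h',\xi}$ by $\E_z\chi(-\xi^\top\Delta z)$, which is $1$ if $\xi^\top\Delta=0$ and $0$ otherwise. So the surviving terms with $\xi\ne0$ have rms norm at most $\sqrt\eta\,\|u\|$. This proves \eqref{eq:check}.

\emph{All calls.} Let $u_j$ and $v_j$ be the unnormalized real and ideal states after $j$ passed calls, with outputs left unmeasured. Put $d_j=\rms{u_j-v_j}$. The ideal state does not depend on the test, so \eqref{eq:check} applies to it. Since $P$ is a contraction, $d_j\le d_{j-1}+2\sqrt\eta$, and hence $d_j\le2j\sqrt\eta$.

Consider the branch that aborts at call $j$, restricted to the server and the earlier outputs. It equals the reduced state just before check $j$ minus the reduced state just after that check passes. Also, $\|uu^\dagger-vv^\dagger\|_1\le2\|u-v\|$ for vectors of norm at most one. The trace distance between the real and ideal experiments is therefore at most
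\[d_L+\sum_{j=1}^L(d_{j-1}+d_j)\le2(L+L^2)\sqrt\eta\le4L^2\sqrt\eta.\tag*{\qed}\]
\end{proof}

\section{A Simple Protocol for Matrix-Vectors}

The targeted generator of \cite{BN} produces a new pair $(r,Mr)$ for every query. We use a single pair, held in superposition. Take $\Gamma=\F^n$ and $g(r)=Mr$.

\begin{protocol}[Matrix-Vectors]\label{prot:mv}

\noindent\textbf{Initialization:}
\begin{enumerate}
\item Sample uniform $\Lambda\in\F^{s\times m}$ and $\Delta\in\F^{n\times s}$. Store $\Lambda$, $\Lambda M$, $\Delta$ and $M\Delta$.
\item Prepare $\mu$ in uniform superposition and make a call with offset $0$. The payload is now $\mathsf P=M\mu$.
\end{enumerate}
\textbf{Multiplication by $v$:}
\begin{enumerate}
\item Make a call with offset $v$, obtaining $\rY=M(\mu+v)$.
\item Subtract $\mathsf P$ from $\rY$ and output $\rY$.
\end{enumerate}
\end{protocol}

\subsection{Security and Performance}

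\begin{proof}[of Theorem~\ref{thm:mv}]
The pair $(\Lambda,\Delta)$ is a $q^{-s}$-test. The value check computes $\Lambda\rY-(\Lambda M)(\mu+v)$. The map $S_z$ adds $\Delta z$ to $\mu$, and adds $(M\Delta)z$ to $\rY$ and, after initialization, to $\mathsf P$. Both take $O(s(m+n))$ operations using the stored matrices. The honest output is $Mv$ for every $\mu$. Lemma~\ref{lem:reuse} with $L=J+1$ gives error at most $4(J+1)^2q^{-s/2}\le2^{-\lambda}$. \qed
\end{proof}

\section{A Matrix-Matrix Protocol with a Linear-Time Client}

Now $\Gamma$ is the space of pairs $(R,S)$ of $k\times k$ matrices, and $g(U,W)=UW$. There is no preprocessing, so the test itself must be fast.

\subsection{A Trapdoored Test}

We use the following fact about codes. There is an absolute constant $\gamma>0$ such that, for every finite field and every $k$, some linear code $C:\F^k\to\F^{k'}$ has $k'=O(k)$, relative distance at least $\gamma$, and a linear circuit of size $O(k)$. This is due to Spielman \cite{Spielman}; see \cite{DI,GLSTW} for general fields. Reversing the circuit gives one of size $O(k)$ for $C^\top$.

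Sample $k$ independent uniform positions $(i_t,j_t)\in[k']^2$. For $X\in\F^{k\times k}$ and $z,z'\in\F^k$, define
\[\Lambda(X)=\big((CXC^\top)_{i_tj_t}\big)_{t\in[k]},\qquad
D(z)=C^\top\Big(\sum_{t}z_t\,e_{i_t}e_{j_t}^\top\Big)C,\]
and let $\Delta(z,z')=(D(z),D(z'))$.

\begin{lemma}\label{lem:test}
The pair $(\Lambda,\Delta)$ is a $(1-\gamma^2)^k$-test. Each of $\Lambda(X)$, $\Lambda(UW)$, $D(z)W$ and $UD(z)$ has an arithmetic circuit of size $O(k^2)$.
\end{lemma}

\begin{proof}
If $X\ne0$, then $CX$ has at least $\gamma k'$ nonzero rows. Each of them gives a row of $CXC^\top$ with at least $\gamma k'$ nonzero entries. Hence $\Pr[\Lambda(X)=0]\le(1-\gamma^2)^k$. For the entrywise inner product we have $\langle X,D(z)\rangle=\Lambda(X)^\top z$. So a nonzero pair $(X,X')$ annihilates the image of $\Delta$ only if $\Lambda(X)=\Lambda(X')=0$, and the same bound applies.

Computing $CXC^\top$ takes $O(k)$ encodings. For $\Lambda(UW)$, compute $CU$ and $WC^\top$, and then $k$ inner products of length $k$. Finally, $D(z)$ is a product of three matrices, each of which can be applied to a vector on either side in $O(k)$ operations. \qed
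\end{proof}

\subsection{Protocol Structure}

Let $A_\alpha$ and $B_\beta$ be the blocks of the operands, for $\alpha,\beta\in[b^2]$. Write the scheme's linear combinations as $U_t=\sum_\alpha u_{t\alpha}A_\alpha$ and $W_t=\sum_\beta w_{t\beta}B_\beta$. All $p$ products share one mask. By linearity, their cross terms can be recovered from only $2b^2+1$ further products.

\begin{protocol}[Matrix-Matrix]\label{prot:mm}
\begin{enumerate}
\item Sample the test of Lemma~\ref{lem:test}. Prepare $(R,S)$ in uniform superposition.
\item Make one call for each of the offsets $(0,0)$, $(A_\alpha,0)$, $(0,B_\beta)$ and $(U_t,W_t)$. Keep every answer in the payload.
\item Compute $A_\alpha S=(A_\alpha+R)S-RS$ and $RB_\beta=R(B_\beta+S)-RS$, and then
\[U_tW_t=(U_t+R)(W_t+S)-\sum_\alpha u_{t\alpha}A_\alpha S-\sum_\beta w_{t\beta}RB_\beta-RS.\]
\item Combine the $U_tW_t$ as the scheme prescribes, and output $AB$.
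\end{enumerate}
\end{protocol}

\subsection{Security and Performance}

\begin{proof}[of Theorem~\ref{thm:mm}]
There are $L$ calls, and the honest output is $AB$ for every mask. Lemmas~\ref{lem:reuse} and~\ref{lem:test} give error at most $4L^2(1-\gamma^2)^{k/2}$.

It remains to implement the shifts. After $j$ calls with offsets $(X_i,Y_i)$, the honest payload consists of $P_i=(X_i+R)(Y_i+S)$ for $i\le j$. Let $S_{z,z'}$ perform these steps in order:
\begin{enumerate}
\item $P_i\leftarrow P_i+D(z)(Y_i+S)$ for each $i$, and then $R\leftarrow R+D(z)$;
\item $P_i\leftarrow P_i+(X_i+R)D(z')$ for each $i$, and then $S\leftarrow S+D(z')$.
\end{enumerate}
Each update adds to one register a function of the others, so the whole map is a permutation. Each of the two steps restores the identities $P_i=(X_i+R)(Y_i+S)$. By Lemma~\ref{lem:test}, a shift costs $O(Lk^2)$ and a value check costs $O(k^2)$. Forming the offsets and decoding cost $O(pb^2k^2)$. The total is $O(L^2k^2)$. \qed
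\end{proof}

For Corollary~\ref{cor:ideal}, unroll enough levels of the recursion to obtain a scheme with $p=b^w$ and $3b^{2-w}\le\delta$. Then $L/p\le1+\delta$. A schoolbook product is $k^3$ multiply-adds into $\rY$ and leaves nothing to uncompute.

For Corollary~\ref{cor:slp}, take $b=1$, so that $L=4$. The client does the sums and delegates the products in turn. Replace these executions one at a time, from the first, by the states of Definition~\ref{def:sec}. After each replacement the server's state is independent of the inputs, and the next operands are the correct ones. The errors add.

\section{Beyond Linear Algebra}\label{sec:poly}

For a general polynomial $f$, the client can neither check an answer nor shift a payload cheaply. We test only a random subset of the calls, and we tolerate a few undetected deviations.

\subsection{Protocol Structure}

A \emph{random curve through $x$} is a map $\phi(z)=x+\sum_{i=1}^ta_iz^i$ with uniform $a_i\in\F^n$. Its values at any $t$ distinct nonzero points are independent and uniform, and $f\circ\phi$ has degree at most $dt$. Once the client knows $f\circ\phi$, it knows $f$ at every point of the curve. The unused points of one query's curve can therefore serve as tests in the next query.

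Set $t=4s$, $\kappa=dt+2s+1$ and $K=6\kappa\le42ds$. Since $q>2K$, we can fix distinct nonzero $\alpha_1,\dots,\alpha_K,\beta_1,\dots,\beta_K\in\F$.

\begin{protocol}[Polynomial-Vectors]\label{prot:poly}

\noindent\textbf{Initialization:} Sample a random curve $\phi_0$ through $0$, and compute $f_0=f\circ\phi_0$.

\noindent\textbf{Query $x_j$:} Sample a random curve $\phi_j$ through $x_j$. For $i=1,\dots,K$, choose a secret uniform mode from $\{\mathrm{work},\mathrm{value},\mathrm{phase}\}$ and make the following call.
\begin{enumerate}
\item Send a register $\rQ$. It contains $\phi_j(\alpha_i)$ in work mode and $\phi_{j-1}(\beta_i)$ in value mode. In phase mode it is half of $q^{-n/2}\sum_r\ket r_\rR\ket r_\rQ$.
\item The server writes $f(\rQ)$ into a fresh register $\rY$ and sends $\rY$. In work and value modes, measure $\rY$ to obtain $y_i$. In all modes, send $\rY$ back.
\item The server subtracts $f(\rQ)$ from $\rY$ and returns $\rQ$.
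\item Subtract the query (in phase mode, $\rR$) from $\rQ$, measure $\rQ$, and require the outcome $0$. In value mode, also require $y_i=f_{j-1}(\beta_i)$. In phase mode, also measure $\rR$ in the Fourier basis and require $0$. Abort if a requirement fails.
\end{enumerate}
Abort if there were fewer than $\kappa$ work calls. Otherwise decode their answers, coordinate by coordinate, as Reed--Solomon words of degree $dt$ with up to $s$ errors. Abort if decoding fails. Call the result $f_j$, and output $f_j(0)$.
\end{protocol}

\subsection{Security and Correctness Guarantees}

We first analyze an \emph{ideal client} that knows $f$. It uses the true value of $f$ in value mode, does no decoding, and outputs $f(x_j)$ whenever all calls of query $j$ pass. For each call it writes the mode into a \emph{record} register. In work mode it also records the error $e=y_i-f(\phi_j(\alpha_i))$.

Fix a call. On query $r$, the server's first isometry has the form
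\[\psi\mapsto\sum_{e\in\F^m}\ket{f(r)+e}_\rY\otimes A_e(r)\psi .\]
Let $B(r)$ be its second isometry followed by $\bra r_\rQ$; this is a contraction. Define
\[V_e(r)\psi=B(r)\big(\ket{f(r)+e}\otimes A_e(r)\psi\big),\quad
\bar V_0=\E_rV_0(r),\quad T=\E_r\sum_eV_e(r).\]
Let $\rho=(r,r')$ be the points that the call would use in work and value mode. The branch in which the call passes is given by
\[P(\rho)=\tfrac1{\sqrt3}\Big(\sum_e\ket{\mathrm{work},e}\otimes V_e(r)+\ket{\mathrm{value}}\otimes V_0(r')+\ket{\mathrm{phase}}\otimes T\Big).\]
Let $F(\rho)$ be the purified aborting branch, so that $P^\dagger P+F^\dagger F=I$. We split $P(\rho)=Z+E(\rho)$, where
\[Z=\tfrac1{\sqrt3}\Big(\big(\ket{\mathrm{work},0}+\ket{\mathrm{value}}\big)\otimes\bar V_0+\ket{\mathrm{phase}}\otimes T\Big).\]
The operator $Z$ does not depend on $\rho$ and records no wrong answer. The next lemma says that the rest cannot occur without a proportional risk of abort.

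\begin{lemma}\label{lem:call}
Let $\theta=6/5$. For uniform $\rho$ we have $Z^\dagger\E_\rho E(\rho)=0$, and every $\psi$ satisfies
\[\|Z\psi\|^2+\theta\E_\rho\|E(\rho)\psi\|^2\le\|\psi\|^2 .\]
\end{lemma}

\begin{proof}
The mean of $E(\rho)$ is supported on the records $\ket{\mathrm{work},e}$ with $e\ne0$. These are orthogonal to the range of $Z$, which gives the first claim.

For the second, let $\|\psi\|=1$ and put
\[w=\E_r\sum_{e\ne0}\|A_e(r)\psi\|^2,\qquad \varphi=1-\|T\psi\|^2,\qquad \nu=\E_r\|(V_0(r)-\bar V_0)\psi\|^2 .\]
The three modes pass with probabilities at most $1$, $1-w$ and $1-\varphi$. By the first claim,
\begin{equation}\label{eq:loss}
\|Z\psi\|^2+\E\|E(\rho)\psi\|^2=\E\|P(\rho)\psi\|^2\le1-(w+\varphi)/3 .
\end{equation}
The operator $V(r)=\sum_eV_e(r)$ is a contraction with mean $T$. So the random vector $V(r)\psi$ has variance at most $\varphi$. Also $\E\|(V(r)-V_0(r))\psi\|^2\le w$. The triangle inequality for standard deviations gives $\nu\le(\sqrt\varphi+\sqrt w)^2\le2\varphi+2w$. Hence
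\[\E\|E(\rho)\psi\|^2\le(2\nu+w)/3\le5(w+\varphi)/3 .\]
Add one fifth of this inequality to \eqref{eq:loss}. \qed
\end{proof}

\begin{lemma}\label{lem:poly}
Protocol~\ref{prot:poly} has error at most $5\zeta$, where $\zeta=JK\,\theta^{-s/2}$.
\end{lemma}

\begin{proof}
We may assume $\zeta\le1$. Number the calls $1,\dots,L$, where $L=JK$. Let $\rho_i,P_i,F_i,Z_i,E_i$ belong to call $i$. For any inputs, any $t=4s$ of the points $\phi_j(\alpha_i),\phi_j(\beta_i)$ are independent and uniform. So any $2s$ of the pairs $\rho_i$ are independent and uniform. The operators depend on the inputs only through these pairs.

Let $\psi$ be the server's initial state. With the ideal client, the final state of the server and the records is purified by the unit vector
\[\Psi=\Psi_L\oplus\bigoplus_{i=1}^LF_i(\rho_i)\Psi_{i-1},\qquad\Psi_i=P_i(\rho_i)\cdots P_1(\rho_1)\psi .\]
The direct summands correspond to the call at which the client aborts. Write $\rms u^2=\E\|u\|^2$, where the average is over the $\rho_i$.

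\emph{Few deviations occur.} Expand each $P_i$ as $Z_i+E_i$. Let $\Phi_{i,a}$ be the sum of those terms of $\Psi_i$ that contain exactly $a$ factors $E$. Then
\[\Phi_{i,a}=Z_i\Phi_{i-1,a}+E_i(\rho_i)\Phi_{i-1,a-1}.\]
Suppose for the moment that all the $\rho_i$ are independent and uniform. By the first claim of Lemma~\ref{lem:call}, the two summands are orthogonal in expectation. By the second claim,
\[\sum_a\theta^a\rms{\Phi_{i,a}}^2\le\sum_a\theta^a\rms{\Phi_{i-1,a}}^2\le\dots\le1 .\]
In particular, $D_i=E_i(\rho_i)\Phi_{i-1,s-1}$ satisfies $\rms{D_i}^2\le\rms{\Phi_{i,s}}^2\le\theta^{-s}$. Now $\|D_i\|^2$ is a sum of terms that each depend on at most $2s$ of the pairs. The bound on $\rms{D_i}$ therefore holds for the true distribution too. We use the true distribution from here on.

Let $\Psi_i'=\sum_{a<s}\Phi_{i,a}$, and define $\Psi'$ like $\Psi$ but with $\Psi_i'$ in place of $\Psi_i$. We have $P_i(\rho_i)\Psi'_{i-1}=\Psi'_i+D_i$. Thus $\Psi-\Psi'$ is the sum over $i$ of the image of $D_i$ under the rest of the protocol. For fixed pairs, the rest of the protocol is an isometry. It follows that $\rms{\Psi-\Psi'}\le\zeta$.

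\emph{Privacy.} Each term of $\Psi'$ depends on at most $s$ pairs, counting the one in $F_i$. So $\E[\Psi'\Psi'^\dagger]$ does not depend on the inputs. Moreover,
\[\big\|\E[\Psi\Psi^\dagger-\Psi'\Psi'^\dagger]\big\|_1\le\zeta(2+\zeta)\le3\zeta .\]
The states $\E[\Psi\Psi^\dagger]$ for any two input streams are therefore within trace distance $3\zeta$. Let $\sigma$ be the state of the abort time and the server when the ideal client has all inputs zero.

\emph{The real client.} A passed work call with a wrong answer requires a factor $E$. So $\Psi'$ is supported on records with fewer than $s$ such calls. The ideal client therefore sees $s$ or more of them with probability at most $\zeta^2$.

The modes can be sampled in advance. The number of work calls in a query has mean $2\kappa$. By the Chernoff bound, some query has fewer than $\kappa$ with probability at most $Je^{-\kappa/4}\le Je^{-s}\le\zeta$.

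Until one of these two events occurs, every decoding returns $f_j=f\circ\phi_j$, and the real client acts exactly as the ideal one does. Both events are determined by classical outcomes. The total error is thus at most $3\zeta+\zeta^2+\zeta\le5\zeta$.

Finally, the honest server answers correctly and restores $\rQ$, so every call passes. The client then aborts only for lack of work calls. \qed
\end{proof}

\subsection{Performance}

\begin{proof}[of Theorem~\ref{thm:poly}]
Since $K\le42ds$, some $s=O(\lambda+\log(Jd))$ makes $5\zeta\le2^{-\lambda}$. Initialization interpolates $f_0$ from $dt+1$ evaluations. Between queries the client keeps only $\phi_j$ and $f_j$. In a query it evaluates polynomial maps of degree at most $dt$ at $O(K)$ points, and decodes $m$ words of length at most $K$. This takes $O(K^2(m+n))$ operations. The server evaluates $f$ twice per call. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:pir}]
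Let $h=\lceil(\log N)^{c}\rceil$ for a constant $c>6/\epsilon$, and let $n=\lceil\log N/\log h\rceil$. Index the database by points of $\{0,\dots,h-1\}^n$. Let $f$ be its interpolating polynomial, of degree less than $h$ in each variable, and take $d=nh$. With $\lambda=\log J=\log^2N$, we have $s=O(\log^2N)$. Choose a prime $q$ with $84ds<q\le168ds$. Then $q=O(h\log^3N)$, which is at most $h^{1+\epsilon/2}$ for large $N$.

The server tabulates $f$ on all $q^n\le(hN)^{1+\epsilon/2}$ points, so that each evaluation is one lookup. Each value of $f$ is a weighted sum of the database bits, with Lagrange coefficients computable in $\mathrm{polylog}\,N$ time. The client therefore computes its hint in one pass with $\mathrm{polylog}\,N$ storage. Now apply Theorem~\ref{thm:poly}. \qed
\end{proof}

\section{Conclusion and Further Questions}

Over a quantum channel, matrix products can be delegated with an optimal client and a nearly optimal server, and with no hardness assumption. Fast structured matrices are still the source of the savings, but they now serve as tests rather than masks.

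Several questions remain. The classical protocol of \cite{BN} hides the matrix in Matrix-Vectors, and ours does not. Our Matrix-Matrix client keeps $\Theta(n^2)$ registers coherent; we do not know how far this can be reduced. We have proved classical impossibility for the two streaming problems, but not for Matrix-Matrix. Finally, the cost in Theorem~\ref{thm:poly} grows with the degree. We do not know whether every polynomial-time computation can be delegated unconditionally with a nearly linear client and a polynomial-time server.

\begin{thebibliography}{99}
\bibitem{ACGK} Aaronson, S., Cojocaru, A., Gheorghiu, A., Kashefi, E.: Complexity-theoretic limitations on blind delegated quantum computation. ICALP (2019)
\bibitem{ABCGLS} Aharonov, D., Brakerski, Z., Chung, K.-M., Green, A., Lai, C.-Y., Sattath, O.: On quantum advantage in information theoretic single-server PIR. EUROCRYPT (2019)
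\bibitem{BCGST} Barnum, H., Cr\'epeau, C., Gottesman, D., Smith, A., Tapp, A.: Authentication of quantum messages. FOCS (2002)
\bibitem{BR} Bartusek, J., Raizes, J.: Secret sharing with certified deletion. CRYPTO (2024)
\bibitem{BB} Baumeler, \"A., Broadbent, A.: Quantum private information retrieval has linear communication complexity. J. Cryptology 28 (2015)
\bibitem{Beaver} Beaver, D.: Efficient multiparty protocols using circuit randomization. CRYPTO (1991)
\bibitem{BF} Beaver, D., Feigenbaum, J.: Hiding instances in multioracle queries. STACS (1990)
\bibitem{BIM} Beimel, A., Ishai, Y., Malkin, T.: Reducing the servers' computation in private information retrieval: PIR with preprocessing. CRYPTO (2000)
\bibitem{EMVP} Benhamouda, F., Chen, C., Halevi, S., Ishai, Y., Krawczyk, H., Mour, T., Rabin, T., Rosen, A.: Encrypted matrix-vector products from secret dual codes. IACR ePrint 2025/858
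\bibitem{BBB} Bennett, C.H., Brassard, G., Breidbart, S.: Quantum cryptography II: How to re-use a one-time pad safely even if P=NP. Natural Computing 13 (2014)
\bibitem{BJN} Braverman, M., Jain, A., Newman, S.: Optimal marginal mixing for transvection-based trapdoored matrices over large fields. arXiv:2611.05573
\bibitem{BN} Braverman, M., Newman, S.: Practical secure delegated linear algebra with trapdoored matrices. TCC (2025). arXiv:2502.13060
\bibitem{BFK} Broadbent, A., Fitzsimons, J., Kashefi, E.: Universal blind quantum computation. FOCS (2009)
\bibitem{BI} Broadbent, A., Islam, R.: Quantum encryption with certified deletion. TCC (2020)
\bibitem{Childs} Childs, A.M.: Secure assisted quantum computation. Quantum Inf. Comput. 5 (2005)
\bibitem{CDS} Cohen, A., D'Oliveira, R.G.L., Sprintson, A.: Low-rank masking for single-server matrix multiplication. arXiv:2609.18876
\bibitem{DI} Druk, E., Ishai, Y.: Linear-time encodable codes meeting the Gilbert--Varshamov bound and their cryptographic applications. ITCS (2014)
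\bibitem{Freivalds} Freivalds, R.: Fast probabilistic algorithms. MFCS (1979)
\bibitem{GLM} Giovannetti, V., Lloyd, S., Maccone, L.: Quantum private queries. Phys. Rev. Lett. 100 (2008)
\bibitem{GLSTW} Golovnev, A., Lee, J., Setty, S., Thaler, J., Wahby, R.S.: Brakedown: Linear-time and field-agnostic SNARKs for R1CS. CRYPTO (2023)
\bibitem{HL} Hhan, M., Lee, H.: Trapdoored Clifford operators and applications. arXiv:2610.01848
\bibitem{IKOS} Ishai, Y., Kushilevitz, E., Ostrovsky, R., Sahai, A.: Cryptography with constant computational overhead. STOC (2008)
\bibitem{ISW} Ishai, Y., Shi, E., Wichs, D.: PIR with client-side preprocessing: Information-theoretic constructions and lower bounds. CRYPTO (2024)
\bibitem{LeGall} Le Gall, F.: Quantum private information retrieval with sublinear communication complexity. Theory of Computing 8 (2012)
\bibitem{LMW} Lin, W.-K., Mook, E., Wichs, D.: Doubly efficient private information retrieval and fully homomorphic RAM computation from ring LWE. STOC (2023)
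\bibitem{Maverick} Merbaum, B., Raeisi, M.A., Wang, W., Papamanthou, C., Sotiraki, K., Zhang, F.: Maverick: Private and verifiable LLM inference made practical via matrix-vector multiplication delegation. arXiv:2609.10264
\bibitem{Nayak} Nayak, A.: Optimal lower bounds for quantum automata and random access codes. FOCS (1999)
\bibitem{RY} Rosenthal, G., Yuen, H.: Interactive proofs for synthesizing quantum states and unitaries. ITCS (2022)
\bibitem{Spielman} Spielman, D.A.: Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory 42 (1996)
\bibitem{VZ} Vaikuntanathan, V., Zamir, O.: Improving algorithmic efficiency using cryptography. arXiv:2502.13065
\bibitem{Winter} Winter, A.: Tight uniform continuity bounds for quantum entropies. Commun. Math. Phys. 347 (2016)
\end{thebibliography}

\appendix
\section{The Classical Lower Bound}\label{app:classical}

\begin{proof}[of Proposition~\ref{prop:classical}]
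Let the database $M$ be uniform, and let $\varepsilon=1/8$. Let the client query a uniform set $I$ of $J=\lfloor N\ell/(4C)\rfloor$ records. The server follows the protocol and records the transcript $X$, a string of $JC$ bits.

Given the hint, $I$ and $X$, the client's outputs are independent of $M$. They equal $M_I$ with probability at least $1-\varepsilon$. By Fano's inequality,
\[H(M_I\mid X,I)\le S+\varepsilon J\ell+1 .\]
By privacy, $(M,I,X)$ is $\varepsilon$-close to $(M,I,X')$, where $X'$ is a $JC$-bit string and $(M,X')$ is independent of $I$. By Shearer's inequality,
\[H(M_I\mid X',I)\ge\tfrac JN\,H(M\mid X')\ge\tfrac JN(N\ell-JC)\ge\tfrac34J\ell .\]
For classical distributions at distance at most $\varepsilon$, the conditional entropies of a $J\ell$-bit variable differ by at most $\varepsilon J\ell+2$ \cite{Winter}. Hence
\[S+3\ge\big(\tfrac34-2\varepsilon\big)J\ell=\frac{J\ell}2\ge\frac{N\ell^2}{16C}.\tag*{\qed}\]
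\end{proof}

\end{document}
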